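# HISTOGRAMS DETERMINE THE DYNAMICS OF HETEROGENEOUS LEARNING IN TWO-STRATEGY CONGESTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous population using Multiplicative Weights Update in a two-strategy nonatomic congestion game can behave chaotically, yet the time-average costs of the two strategies agree. We ask what else the model predicts, assuming an interior equilibrium and an analytic cost difference with positive derivative. Equality of average costs is the only closed restriction on the long-run histogram of the total flow: every distribution satisfying it is a weak limit of histograms that finite populations produce from almost every starting point. Once the histogram is given, however, the aggregate dynamics is forced. Any two populations with the same histogram obey the same law of motion on its support. If the support is infinite, the histogram determines, among finite populations, the number of types, their shares, their learning rates, and their beliefs up to a common shift. With three strategies the histogram no longer determines the motion. Finally, we construct a population with infinitely many types and unbounded learning rates of finite mean whose individual time averages diverge. This happens on a set of starting points of positive measure, for every learning intensity in a prescribed compact interval. It refutes, in their general model, an expectation of Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras.

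## 1. Introduction

Learning with a fixed step size need not settle down, even in a congestion game with a unique equilibrium flow. Multiplicative Weights Update (MWU) and its relatives produce cycles and Li-Yorke chaos with just two strategies [16, 8, 3]. Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [4] extended this picture to populations whose members differ in both beliefs and learning rates. They also showed that one prediction survives all this freedom: for linear costs, the time average of the total flow is the equilibrium flow.

This raises the question of how much the heterogeneous model really says. Its parameter is an arbitrary distribution of unobserved types, and a model this flexible might fit anything. That is what happens to aggregate demand in the Sonnenschein-Mantel-Debreu theorem [11], and to replicator dynamics when the game may be chosen freely [1]. Recent work describes the statistics of a given homogeneous population through invariant measures [5], and estimates heterogeneous learning parameters from day-to-day data [18]. To our knowledge, it has not been determined which statistics heterogeneous learning can produce in a fixed game, or how they constrain each other.

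We study this question for two strategies, through the long-run histogram of the total flow. The histogram records how often each level of congestion occurs and discards the order of the days. We show that, up to approximation, it can be any distribution under which the two strategies cost the same on average. We then show that discarding the order loses nothing. *Two populations with the same histogram have the same map from today's flow to tomorrow's on its support.* Their autocorrelations, entropies and all other multi-day statistics therefore agree. This needs no assumption on the distribution of types, and it holds for periodic and chaotic motion alike. If the populations are finite and the histogram has infinite support, the populations themselves coincide, up to a common shift of beliefs.

We also address a question posed in [4]: do the time averages of individual types converge? When all learning rates are multiplied by a parameter $A$, the authors of [4] expect convergence for almost every $A$ and almost every starting point. We give a counterexample in their general model. It has unbounded learning rates, so the case of finitely many types stays open.

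Several ideas from other fields are close to ours. For a periodic orbit with rational cost differences, recovering the order of the days amounts to inverting the sweep map of Armstrong, Loehr and Warrington [2], which Thomas and Williams proved bijective [17]. Our rigidity theorem can be read as a counterpart for arbitrary invariant measures, with a different proof based on Hoeffding's covariance identity [14]. It is also a deterministic, discrete-time relative of the theorem that a convex function is determined, up to translation, by its moment measure [10]. The sorting operator we use is one step of Brenier's transport-collapse scheme [7]. The mechanism behind divergent averages is due to Hofbauer and Keller [12]. What we add is a scaling symmetry that keeps it in place over a whole interval of parameters.

## 2. Model

A unit mass of agents chooses between two strategies. When a fraction $x$ uses the first one, let $c(x)$ be the cost of the first strategy minus the cost of the second. Throughout, $c$ is real analytic on $[0,1]$, satisfies $0<c'\le 1$, and vanishes at a point $b\in(0,1)$, the equilibrium flow. The bound $c'\le1$ is a choice of units. The linear game of [4] is $c(x)=x-b$.

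A *population* is a probability space $(\Omega,\mu)$ of types, with a measurable learning rate $a:\Omega\to(0,\infty)$ and a measurable belief $\xi:\Omega\to(0,1)$. It is *finite* if it has finitely many types. Write $\sigma(t)=1/(1+e^{-t})$ and define the *threshold* $\theta$ of a type by $\xi=\sigma(a\theta)$.

On day $n$, type $\omega$ uses the first strategy with probability $\zeta_n(\omega)$, and the total flow is $x_n=\int\zeta_n\,d\mu$. The MWU rule is
$$\zeta_{n+1}=\frac{\zeta_n}{\zeta_n+(1-\zeta_n)\exp(a\,c(x_n))}.$$
As in [4, Lemma 3.1], the curve $s\mapsto\sigma(a(\theta-s))$ of states through $\xi$ is invariant. Given a *starting point* $s_0\in\mathbb R$, we have $\zeta_n=\sigma(a(\theta-s_n))$ and
$$x_n=h(s_n),\qquad s_{n+1}=G(s_n):=s_n+c(h(s_n)), \tag{1}$$
where
$$h(s)=\int\sigma\big(a(\theta-s)\big)\,d\mu. \tag{2}$$
Thus $s_n-s_0$ is the accumulated cost difference. Shifting all thresholds by one constant is the same as changing the starting point.

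**Definition 1.** A *response* is a decreasing homeomorphism $h:\mathbb R\to(0,1)$. Its *flow map* is $f=h\circ G\circ h^{-1}$, with $G$ as in (1), so that $x_{n+1}=f(x_n)$. A *histogram* of $h$ is an $f$-invariant probability measure with compact support in $(0,1)$.

Every population has a response, given by (2). If the mean learning rate $\bar a=\int a\,d\mu$ is finite, then $h$ is Lipschitz with constant $\bar a/4$. Mixtures of Follow-the-Regularized-Leader learners with steep, smooth, strictly convex regularizers also have responses.

Let $s^*=h^{-1}(b)$. Points to the left of $s^*$ move right by less than $c(1)$, and points to its right move left by less than $|c(0)|$. Hence
$$J=[s^*+c(0),\,s^*+c(1)]$$
is an invariant interval of length at most $1$, and every orbit enters it. It follows that every weak limit point of $\frac1T\sum_{n<T}\delta_{x_n}$ is a histogram. Integrating $G(s)-s$ against an invariant measure shows that every histogram $\nu$ satisfies
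$$\int c\,d\nu=0. \tag{3}$$
This is the law of equal average costs from [8, 4].

## 3. Analysis

The game is fixed throughout, and only the population varies. Proofs are in the Supplementary Information.

**Rigidity.** In general an invariant measure says little about a map. The logistic map $4x(1-x)$, for example, shares its invariant density with every Chebyshev polynomial of degree at least two, rescaled to $[0,1]$. Flow maps are different.

**Theorem 3.1.** *If $\nu$ is a histogram of two responses, then their flow maps coincide on the support of $\nu$.*

Suppose that the empirical distribution of $x_n$ converges to $\nu$. Then that of $(x_n,\dots,x_{n+k})$ converges to the law of $(X,f(X),\dots,f^k(X))$, where $X$ has law $\nu$. By Theorem 3.1, this law depends only on $\nu$. The theorem therefore gives restrictions that can be tested without knowing anything about the agents. Here is a simple one.

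**Corollary 3.2.** *Let $\nu$ be a histogram under which the distribution of $c(x)$ is symmetric about $0$. Then $c(f(x))=-c(x)$, and hence $f^2(x)=x$, on the support of $\nu$.*

In the linear game, then, fluctuations that are distributed symmetrically around equilibrium must be a day-to-day alternation. Anything more complicated forces an asymmetric histogram.

Rigidity also holds approximately, and for finite records.

**Theorem 3.3.** *Consider two populations with finite mean learning rates $\bar a_1,\bar a_2$, each started in its interval $J$. Let $(x_n)$ and $(\tilde x_n)$ be their flows. Let $\pi$ be a permutation of $\{0,\dots,T-1\}$ that matches the days of the two records by the rank of their flows, and put $W=\frac1T\sum_{n<T}|x_n-\tilde x_{\pi(n)}|$. Then*
$$\frac1T\sum_{n<T}\big(x_{n+1}-\tilde x_{\pi(n)+1}\big)^2\le\Big(1+\frac{\bar a_1\bar a_2}{8}\Big)\Big(W+\frac2T\Big).$$

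The number $W$ is the Wasserstein distance between the two empirical distributions. So, given a bound on mean learning rates, a population fitted to shuffled data is automatically fitted to the day-to-day transitions.

In the ergodic, nonatomic case the law of motion can be computed by repeated sorting. Let $X:(0,1)\to(0,1)$ be the nonincreasing function with distribution $\nu$, and put $v=c\circ X$. Let $\mathcal S Q$ denote the nondecreasing rearrangement of $Q+v$.

**Proposition 3.4.** *Let $\nu$ be a nonatomic ergodic histogram of $h$. The sequence $Q_0=0$, $Q_{k+1}=\frac12(Q_k+\mathcal SQ_k)$ converges in $L^2(0,1)$ to $Q=h^{-1}\circ X+\mathrm{const}$. In particular, $f\circ X=X\circ Q^{-1}\circ(Q+v)$ almost everywhere.*

**Identification of the population.** At equilibrium the total flow reveals nothing about the agents. Under complicated motion, its histogram reveals a finite population entirely.

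**Theorem 3.5.** *Suppose that two populations with bounded learning rates share a histogram with infinite support. Then their responses satisfy $\tilde h(s)=h(s+t)$ for some constant $t$.*

*Suppose moreover that both populations are finite, with positive shares and with no two types having the same pair $(a,\theta)$. Then there is a bijection between their types that preserves shares and learning rates and shifts every threshold by the same amount.*

In the finite case, corresponding types use the same mixed strategy whenever the total flows are equal. The hypothesis on the support covers every nonatomic histogram, in particular every absolutely continuous one and every ergodic one of positive entropy.

**Which histograms occur.** Call a list of $N\ge2$ distinct flows $x_1,\dots,x_N\in(0,1)$ *balanced* if $\sum_i c(x_i)=0$ and no nonempty proper sublist has this property.

**Theorem 3.6.** *Let $x_1,\dots,x_N$ be a balanced list. For every sufficiently large $a$ there is a finite population, with common learning rate $a$, whose flow map has $\{x_1,\dots,x_N\}$ as an attracting cycle. This cycle attracts the flow from Lebesgue almost every starting point.*

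By Theorem 3.1, the order in which the cycle is visited is determined by the list.

**Corollary 3.7.** *The weak closure of the set of histograms of all populations is the set of all probability measures on $[0,1]$ satisfying (3). The histograms from Theorem 3.6 are dense in this set. Consequently, a continuous function $\varphi$ of the flow has the same time average for all populations and starting points if and only if $\varphi=\alpha+\beta c$ for some constants $\alpha,\beta$.*

Thus the time-average theorem of [4] is the only population-independent law of its kind.

**Example 1.** Let $c(x)=x-\frac12$. A homogeneous population has only cycles of periods one and two in this game [8]. The list $0.8,\,0.4,\,0.3$ is balanced, so heterogeneity of beliefs alone produces an attracting cycle of period three. Its order is $0.8\to0.3\to0.4\to0.8$. No population, whatever its learning rates, can run this cycle backwards.

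**Remark 3.8.** The dependence on learning rates in Theorem 3.3 cannot be removed. Take the cycle whose successive cost differences are a fixed small multiple of
$$2-\varepsilon,\quad -1+\varepsilon,\quad 1+\varepsilon,\quad -2-\varepsilon,$$
and the cycle with the opposite signs. In both, the partial sums are ordered oppositely to the increments, so some response produces the stated order. By Theorems 3.6 and 3.1, so does a finite population. The two histograms are $O(\varepsilon)$ apart. Yet the largest flow is followed by the second smallest in one cycle and by the smallest in the other.

**Time averages of individual types.** The *$A$-family* of a population keeps the beliefs fixed and multiplies all learning rates by $A>0$. Its response is $h(As)$.

**Theorem 3.9.** *For any $0<A_1<A_2$ there is a population, with infinitely many types, finite mean learning rate and $C^\infty$ response, that has the following property. For every $A\in[A_1,A_2]$ there is a nondegenerate interval of starting points such that, for Lebesgue almost every $s_0$ in it, the averages*
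$$\frac1T\sum_{n<T}\zeta_n(\omega)$$
*diverge for $\mu$-almost every type $\omega$.*

The theorem applies in particular to the linear game, where the $\mu$-integral of these averages converges to $b$. The population as a whole obeys the equilibrium prediction, while almost none of its members has a long-run frequency of play.

**Three strategies.** With three strategies, let $z\in\mathbb R^3$ be the vector of accumulated costs. A type $(a,\theta)$, with $\theta\in\mathbb R^3$, plays strategy $j$ with probability proportional to $\exp(a(\theta^j-z^j))$.

**Proposition 3.10.** *Consider three strategies, each with cost equal to its flow. There are two finite populations, each having the three flows $\frac1{12}(7,3,2)$, $\frac1{12}(2,7,3)$, $\frac1{12}(3,2,7)$ as a cycle, that visit them in opposite orders.*

## 4. Discussion

With two strategies, the aggregate predictions of heterogeneous learning divide cleanly. Up to approximation, the one-day distribution of the flow is free apart from the equality of average costs. Every other long-run statistic of the flow is a function of that distribution. In this sense the histogram plays, away from equilibrium, the role of the equilibrium flow: it is a macroscopic quantity that summarizes the motion without reference to the agents.

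Three questions remain. First, Theorem 3.6 realizes balanced lists exactly, but we do not characterize which distributions with infinite support occur exactly. Second, the learning rates in Theorem 3.9 are unbounded, and the expectation of [4] may still hold for bounded ones. Third, we do not know whether (3) has further companions when there are three or more strategies, or how much ambiguity in the motion a histogram then leaves.

## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *Conference on Learning Theory*, pages 159–185, 2021.

[2] D. Armstrong, N. A. Loehr, and G. S. Warrington. Sweep maps: a continuous family of sorting algorithms. *Advances in Mathematics*, 284:159–185, 2015.

[3] J. Bielawski, T. Chotibut, F. Falniowski, G. Kosiorowski, M. Misiurewicz, and G. Piliouras. Follow-the-regularized-leader routes to chaos in routing games. In *International Conference on Machine Learning*, pages 925–935, 2021.

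[4] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. Heterogeneity, reinforcement learning, and chaos in population games. *Proceedings of the National Academy of Sciences*, 122(25):e2319929121, 2025.

[5] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. Natural invariant measures for chaotic game dynamics: finding order in chaos. arXiv:2607.21805, 2026.

[6] A. M. Blokh and M. Yu. Lyubich. Measurable dynamics of S-unimodal maps of the interval. *Annales scientifiques de l'École Normale Supérieure*, 24(5):545–573, 1991.

[7] Y. Brenier. Averaged multivalued solutions for scalar conservation laws. *SIAM Journal on Numerical Analysis*, 21:1013–1037, 1984.

[8] T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras. The route to chaos in routing games: when is price of anarchy too optimistic? *Advances in Neural Information Processing Systems*, 33:766–777, 2020.

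[9] P. Collet and J.-P. Eckmann. *Iterated Maps on the Interval as Dynamical Systems*. Birkhäuser, 1980.

[10] D. Cordero-Erausquin and B. Klartag. Moment measures. *Journal of Functional Analysis*, 268:3834–3866, 2015.

[11] G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1:15–21, 1974.

[12] F. Hofbauer and G. Keller. Quadratic maps without asymptotic measure. *Communications in Mathematical Physics*, 127:319–337, 1990.

[13] M. A. Krasnosel'skii. Two remarks on the method of successive approximations. *Uspekhi Matematicheskikh Nauk*, 10:123–127, 1955.

[14] E. L. Lehmann. Some concepts of dependence. *Annals of Mathematical Statistics*, 37:1137–1153, 1966.

[15] J. Milnor and W. Thurston. On iterated maps of the interval. In *Lecture Notes in Mathematics* 1342, pages 465–563. Springer, 1988.

[16] G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. In *Advances in Neural Information Processing Systems*, pages 5872–5882, 2017.

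[17] H. Thomas and N. Williams. Sweeping up zeta. *Selecta Mathematica*, 24:2003–2034, 2018.

[18] M. Wu, Y. Yin, J. P. Lynch, and Z. Liu. Statistical inference of day-to-day traffic dynamics. arXiv:2605.02806, 2026.

# SUPPLEMENTARY INFORMATION

## S1. Rigidity

For a bounded random variable $Y$, let $Y^*$ be the nondecreasing function on $(0,1)$ with the same distribution. For a pair of bounded random variables define
$$D(Y,\tilde Y)=E(Y-\tilde Y)^2-\int_0^1(Y^*-\tilde Y^*)^2,$$
$$K(y,\tilde y)=\min\{P(Y\le y),P(\tilde Y\le\tilde y)\}-P(Y\le y,\tilde Y\le\tilde y)\ \ge0.$$
The minimum in $K$ is the joint distribution function of $(Y^*,\tilde Y^*)$. If $g,\tilde g$ are nonincreasing and Lipschitz, then
$$D\big(g(Y),\tilde g(\tilde Y)\big)=2\iint K(y,\tilde y)\,|g'(y)|\,|\tilde g'(\tilde y)|\,dy\,d\tilde y. \tag{4}$$
This is Hoeffding's identity. To check it, take $M\ge|Y|,|\tilde Y|$ and write
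$$g(Y)=g(M)+\int_{-M}^M\mathbf 1_{\{Y\le y\}}|g'(y)|\,dy,$$
and likewise for $\tilde g$. Substitute these into the expectation of the product, once for $(Y,\tilde Y)$ and once for $(Y^*,\tilde Y^*)$. The terms depending only on the marginals cancel, leaving (4).

Taking $g=\tilde g=-\mathrm{id}$ gives $D(Y,\tilde Y)=2\iint K\ge0$.

**Lemma S1.** *Let $Q,\tilde Q,v$ be bounded measurable functions on $(0,1)$, with $Q$ and $\tilde Q$ nondecreasing. Suppose that $Q+v$ is distributed as $Q$, and $\tilde Q+v$ as $\tilde Q$. Then $(Q+v,\tilde Q+v)$ has the same joint distribution as $(Q,\tilde Q)$.*

*Proof.* We have $(Q+v)^*=Q$ and $(\tilde Q+v)^*=\tilde Q$ almost everywhere. Also $(Q+v)-(\tilde Q+v)=Q-\tilde Q$. Hence $D(Q+v,\tilde Q+v)=0$. The corresponding function $K$ vanishes almost everywhere, and by right continuity everywhere. So the two pairs have the same joint distribution function. ∎

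*Proof of Theorem 3.1.* Let $h,\tilde h$ be the responses and $f,\tilde f$ their flow maps. Let $X$ be the nonincreasing function on $(0,1)$ with distribution $\nu$, and put
$$v=c\circ X,\qquad Q=h^{-1}\circ X,\qquad \tilde Q=\tilde h^{-1}\circ X.$$
Then $Q$ and $\tilde Q$ are bounded and nondecreasing. Since $Q+v=h^{-1}\circ f\circ X$ and $\nu$ is $f$-invariant, $Q+v$ is distributed as $Q$. The same holds for $\tilde Q$.

Now $h(Q)=\tilde h(\tilde Q)$, so Lemma S1 gives $h(Q+v)=\tilde h(\tilde Q+v)$ almost everywhere. That is, $f=\tilde f$ $\nu$-almost everywhere. By continuity they agree on the support of $\nu$. ∎

*Proof of Corollary 3.2.* Let $[-M,M]$ be the convex hull of $c(\operatorname{supp}\nu)$. It lies in $(c(0),c(1))$. Choose a response $\tilde h$ with $c(\tilde h(s))=-2s$ for $|s|\le M/2$. On this interval $\tilde G(s)=-s$. Hence $c(\tilde f(x))=-c(x)$ whenever $|c(x)|\le M$. By symmetry, $\nu$ is a histogram of $\tilde h$, and Theorem 3.1 applies. ∎

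*Proof of Theorem 3.3.* Translate both $s$-coordinates so that both intervals $J$ lie in $[0,1]$. Let $n$ be uniform on $\{0,\dots,T-1\}$, and put
$$S=s_n,\quad \tilde S=\tilde s_{\pi(n)},\quad S_+=s_{n+1},\quad \tilde S_+=\tilde s_{\pi(n)+1}.$$
Let $X,\tilde X,X_+,\tilde X_+$ be the corresponding flows. Because $\pi$ matches ranks, $D(S,\tilde S)=0$ and $\int|X^*-\tilde X^*|=W$.

We use the inequality $|p^2-q^2|\le2|p-q|$ for $p,q\in[-1,1]$. Since $c$ is $1$-Lipschitz,
$$E(S_+-\tilde S_+)^2\le E(S-\tilde S)^2+2W.$$
The distribution of $S_+$ is obtained from that of $S$ by moving one atom of mass $1/T$ within $[0,1]$. Hence $\int|S_+^*-S^*|\le1/T$. The same bound holds for $\tilde S$, $X$ and $\tilde X$. Therefore
$$\int(S_+^*-\tilde S_+^*)^2\ge\int(S^*-\tilde S^*)^2-\frac4T,\qquad \int(X_+^*-\tilde X_+^*)^2\le W+\frac2T.$$
The first two estimates give $D(S_+,\tilde S_+)\le2W+4/T$. Applying (4) to the two responses,
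$$D(X_+,\tilde X_+)\le\frac{\bar a_1\bar a_2}{16}\Big(2W+\frac4T\Big).$$
Adding the bound on $\int(X_+^*-\tilde X_+^*)^2$ proves the theorem. ∎

*Proof of Proposition 3.4.* Let $\mathcal K$ be the set of nondecreasing functions on $(0,1)$ with integral $0$ and oscillation at most $1$. It is convex, and it is compact in $L^2$ by Helly's theorem.

Let $Q\in\mathcal K$. Over any subinterval, $Q$ increases by at most $1$ and $v$ decreases by at most $1$. So $Q+v$ has oscillation at most $1$, and its integral is $0$ by (3). Thus $\mathcal S$ maps $\mathcal K$ into itself. It is nonexpansive in $L^2$ because $D\ge0$.

Krasnosel'skii's theorem [13] says that if $\mathcal S$ is a nonexpansive self-map of a compact convex subset of a Hilbert space, the iterates of $\frac12(\mathrm{id}+\mathcal S)$ converge to a fixed point of $\mathcal S$. Call this limit $Q$.

Put $\tilde Q=h^{-1}\circ X$. It is strictly increasing because $\nu$ is nonatomic, so $Q=g(\tilde Q)$ for a Borel function $g$. By Lemma S1,
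$$Q+v=g(\tilde Q+v)=g(G(\tilde Q))\quad\text{almost everywhere.}$$
Subtracting $\tilde Q+v=G(\tilde Q)$, we see that $g(s)-s$ is $G$-invariant with respect to the distribution of $\tilde Q$. That distribution is ergodic, so $Q-\tilde Q$ is constant. ∎

## S2. Identification

*Proof of Theorem 3.5.* If $a\le M$, the integrands in (2) are holomorphic and bounded by $1$ in the strip $|\operatorname{Im}s|<\pi/(2M)$. So both responses are real analytic, and their derivatives are negative. Their inverses and flow maps are therefore analytic on $(0,1)$.

By Theorem 3.1, the flow maps agree on an infinite compact subset of $(0,1)$. Hence they are one and the same map $f$. Since
$$h^{-1}(f(x))=h^{-1}(x)+c(x),$$
and likewise for $\tilde h$, the analytic function $d=h^{-1}-\tilde h^{-1}$ satisfies $d\circ f=d$.

Suppose $d$ is not constant. Each orbit of $f$ lies in a level set of $d$ and in a compact subset of $(0,1)$, so each orbit is finite. Then for some $k<l$ the equation $G^k(s)=G^l(s)$ has uncountably many solutions. By analyticity it holds for all $s$. But $G^l(s)-G^k(s)\to(l-k)c(0)\ne0$ as $s\to+\infty$. So $d$ is a constant $t$, and $\tilde h(s)=h(s+t)$.

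For the second statement it suffices to show that functions $\sigma(a_j(\theta_j-s))$ with distinct pairs $(a_j,\theta_j)$ are linearly independent. The $j$-th function is meromorphic, with poles at $\theta_j+(2k+1)\pi i/a_j$ for $k\in\mathbb Z$. In a nontrivial linear combination, choose a term with nonzero coefficient and the largest $a_j$. Its pole at $\theta_j+\pi i/a_j$ is shared by no other term that is present. So the combination is not zero. ∎

## S3. Realization

*Proof of Theorem 3.6.* Number the flows so that $x_1>\dots>x_N$, and put $v_i=c(x_i)$. Then $v_1>0>v_N$.

*Step 1: ordering the days.* Consider the compact convex set of vectors $z_1\le\dots\le z_N$ with $\sum z_i=0$ and $z_N-z_1\le1$. For $i<j$,
$$(z_j+v_j)-(z_i+v_i)=(z_j-z_i)-(v_i-v_j)\in[-1,1].$$
So adding $v$ and sorting is a continuous self-map of this set. By Brouwer's theorem there are a vector $z$ and a permutation $\tau$ with
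$$z_i+v_i=z_{\tau(i)}\quad\text{for all }i.$$
The $v_i$ sum to zero over each cycle of $\tau$. Since the list is balanced, $\tau$ is a single cycle. For $i\ne j$, the difference $z_j-z_i$ is then the sum of a nonempty proper sublist of the $v$'s, so it is nonzero. Thus $z_1<\dots<z_N$. Put $d_i=z_{i+1}-z_i$.

*Step 2: a model map.* Fix a small $\delta>0$. Let $L:\mathbb R\to[z_1,z_N]$ be the continuous function that equals $z_{\tau(i)}$ on $[z_i-\delta,z_i+\delta]$, is affine on each gap between these intervals, and is constant on the two remaining half-lines. Across the $i$-th gap, $L(s)-s$ changes from $v_i-\delta$ to $v_{i+1}+\delta$. So $L(s)-s$ is strictly decreasing when $\delta$ is small.

Put $h_0(s)=c^{-1}(L(s)-s)$ where this is defined, with $h_0=1$ further left and $h_0=0$ further right. Then $h_0$ is Lipschitz and nonincreasing, and $h_0(z_i)=x_i$. For small $\delta$, the map $G_0=\mathrm{id}+c\circ h_0$ equals $L$ on
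$$Y=[z_1-\delta,\,z_N+\delta].$$
Moreover, $G_0\le z_N$ to the left of $Y$ and $G_0\ge z_1$ to the right of $Y$.

Choose $\delta'>\delta$ so close to $\delta$ that $|L(s)-z_{\tau(i)}|\le\delta/4$ whenever $|s-z_i|\le\delta'$. Put
$$V_i=[z_i-\delta/2,\,z_i+\delta/2],\qquad E_i=[z_i+\delta',\,z_{i+1}-\delta'],\qquad E=\bigcup_{i<N}E_i.$$

*Step 3: a finite population.* Let $\ell_a(t)=a\sigma'(at)$ be the logistic probability density. For a Lipschitz function $g$ that is constant near $-\infty$ and zero near $+\infty$, define the finite sum
$$\mathcal Ag(s)=\sum_{j\in\mathbb Z}\Big[g\big(\tfrac jM\big)-g\big(\tfrac{j+1}M\big)\Big]\,\sigma\Big(a\big(\tfrac jM-s\big)\Big).$$
As $M\to\infty$, this tends to $g*\ell_a$ in $C^1(\mathbb R)$. As $a\to\infty$, $g*\ell_a$ tends to $g$ uniformly, and in $C^1$ on compact sets near which $g$ is $C^1$. If $g$ is nonincreasing from $1$ to $0$, then $\mathcal Ag$ is the response of a finite population with common rate $a$.

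Take smooth functions $\beta_i$ supported in $V_i$ with $\beta_i(z_i)=1$. Since $h_0'\le-1$ on each $V_i$, the function $h_0+\sum y_i\beta_i$ is nonincreasing for small $y\in\mathbb R^N$. For large $a$, and $M$ large depending on $a$, the matrix $(\mathcal A\beta_j(z_i))$ is close to the identity and $\mathcal Ah_0(z_i)$ is close to $x_i$. So there is a small $y$ for which
$$h=\mathcal A\Big(h_0+\sum_i y_i\beta_i\Big)$$
satisfies $h(z_i)=x_i$ for all $i$.

The resulting map $G$ satisfies $G(z_i)=z_{\tau(i)}$. It is as close to $G_0$ as we wish, uniformly on $\mathbb R$ and in $C^1$ on the intervals $V_i$ and $E_i$. We require that $|G-G_0|<\delta/4$, that $|G'|\le\frac12$ on each $V_i$, and that on each $E_i$
$$|G'|\ge\lambda\,\frac{|z_{\tau(i+1)}-z_{\tau(i)}|}{d_i} \tag{5}$$
for some $\lambda>1$. The last requirement can be met because $|L'|=|z_{\tau(i+1)}-z_{\tau(i)}|/(d_i-2\delta)$ on $E_i$.

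*Step 4: almost every point is attracted.* We have $G(Y)\subset Y$. To the left of $Y$ we have $s+v_1<G(s)<z_N+\delta$, and a symmetric estimate holds to the right. So every orbit enters $Y$.

The intervals $V_i$ lie in the basin of the cycle. Every point of $Y$ within distance $\delta'$ of $z_i$ is mapped into $V_{\tau(i)}$. Hence an orbit that is not attracted eventually stays in $E$.

On $E_i$ the map $G$ is monotone, and it sends the endpoints into $V_{\tau(i)}$ and $V_{\tau(i+1)}$. So $G(E_i)$ contains every $E_j$ that it meets, and for such $j$ we have $d_j\le|z_{\tau(i+1)}-z_{\tau(i)}|$. By (5), $|G'(s)|\ge\lambda d_j/d_i$ whenever $s\in E_i$ and $G(s)\in E_j$. Therefore $|(G^n)'|\ge\mathrm{const}\cdot\lambda^n$ along orbits that stay in $E$.

Since $G$ is $C^2$, it follows that $G^n$ maps each component of
$$\Lambda_n=\{s:\ s,G(s),\dots,G^n(s)\in E\}$$
onto some $E_j$, with distortion bounded independently of $n$. A fixed neighborhood of the endpoints of $E_j$ leaves $E$ at the next step. So the Lebesgue measure of $\Lambda_n$ decays geometrically, and $\bigcap_n\Lambda_n$ is null. Its preimages are null as well, because $G$ is analytic and nonconstant. ∎

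*Proof of Corollary 3.7.* Condition (3) is weakly closed and holds for all histograms. Conversely, let $\nu$ satisfy (3). Average the quantile function of $c(x)$ over $N$ equal blocks and multiply by $1-1/N$. This gives numbers $v_1,\dots,v_N\in(c(0),c(1))$ with sum zero.

Perturb them slightly inside the hyperplane $\sum v_i=0$, avoiding the finitely many proper subspaces on which two coordinates coincide or a nonempty proper subsum vanishes. The list $c^{-1}(v_i)$ is then balanced. If the perturbations tend to zero, the uniform distributions on these lists tend to $\nu$ as $N\to\infty$.

Now suppose that $\varphi$ always has time average $\alpha$. By density, $\int\varphi\,d\nu=\alpha$ for all $\nu$ satisfying (3). Put $\psi=\varphi\circ c^{-1}-\alpha$. Testing on $\delta_b$ gives $\psi(0)=0$. Testing on two-point measures gives $\psi(p)/p=\psi(q)/q$ whenever $p<0<q$. So $\psi$ is linear. The converse follows from (3). ∎

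## S4. Divergence of individual averages

The proof rests on the family
$$\Phi_\kappa(z)=\begin{cases}z-\sqrt z,& z\ge0,\\ z+\kappa\sqrt{-z},& z\le0.\end{cases}$$
Multiplying the square-root terms by a positive constant only rescales $z$. We first find a value of $\kappa$ with divergent statistics, and then build a population that produces this map.

**Lemma S2.** *There are $\kappa>1$, $B<\infty$ and a nondegenerate interval $I$ with the following properties. Every $\Phi_\kappa$-orbit starting in $I$ stays in $\{1/9\le|z|\le B\}$. For Lebesgue almost every $z\in I$, the empirical measures of the orbit of $z$ do not converge.*

*Proof. Step 1: a unimodal return map.* Let $Z=[1/9,4/9]$. For $z\in Z$ write $v=\sqrt z\in[1/3,2/3]$ and $r=\sqrt{v(1-v)}$. Then
$$\Phi_\kappa(z)=-r^2\in[-1/4,-2/9],\qquad \Phi_\kappa^2(z)=\kappa r-r^2.$$
For $\kappa>1$, the map $\Phi_\kappa^2$ is unimodal on $Z$. It has the nondegenerate maximum $\kappa/2-1/4$ at $z=1/4$, and the value $\kappa\sqrt2/3-2/9$ at both endpoints.

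Direct computation of the Schwarzian derivative $S$ gives, for $v,r>0$,
$$S\Phi_\kappa(v^2)=\frac{3(1-4v)}{8v^4(2v-1)^2},\qquad S\Phi_\kappa(-r^2)=\frac{3(1-4r/\kappa)}{8r^4(1-2r/\kappa)^2}\le\frac3{8r^4}.$$
By the chain rule, on $Z\setminus\{1/4\}$,
$$S(\Phi_\kappa^2)\le\frac3{8v^4}\left[\frac{(2v-1)^2}{4(1-v)^2}-\frac{4v-1}{(2v-1)^2}\right]\le\frac3{8v^4}\Big[\frac14-3\Big]<0.$$

On $[1,\infty)$, the map $\Phi_\kappa$ does not depend on $\kappa$. It is an increasing diffeomorphism onto $[0,\infty)$ with negative Schwarzian derivative. Let $[\alpha_n,\beta_n]$ be the $n$-th preimage of $Z$ under this branch. Then $\alpha_n\to\infty$ and
$$\alpha_n>\beta_{n-1}=\beta_n-\sqrt{\beta_n}.$$
Fix $n$ so large that $0.95\beta_n+1<\alpha_n$. Let $\kappa_0<\kappa_2$ be the parameters at which the maximum $\kappa/2-1/4$ equals the $n$-th preimage of $1/4$ and of $4/9$, respectively.

For $\kappa\in[\kappa_0,\kappa_2]$, the endpoint values of $\Phi_\kappa^2$ on $Z$ are less than $0.95\beta_n+1$. So
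$$U_\kappa=\{z\in Z:\Phi_\kappa^2(z)\ge\alpha_n\}$$
is an interval in the interior of $Z$. The map $R_\kappa=\Phi_\kappa^{n+2}:U_\kappa\to Z$ is unimodal with negative Schwarzian derivative, and it sends both endpoints to $1/9$. Its critical value increases from $1/4$ to $4/9$ as $\kappa$ goes from $\kappa_0$ to $\kappa_2$.

The function $R_\kappa(z)-z$ is negative at the left endpoint of $U_\kappa$ and positive just to the left of $1/4$. Negative Schwarzian derivative excludes positive local minima of $R_\kappa'$. Hence there is exactly one fixed point $p_\kappa<1/4$. It has multiplier greater than $1$, so it depends continuously on $\kappa$.

Let $\hat p_\kappa$ be the other preimage of $p_\kappa$, and let $\kappa_1$ be the first parameter with $R_\kappa(1/4)=\hat p_\kappa$. It exists because $1/4<\hat p_\kappa<4/9$. For $\kappa\in[\kappa_0,\kappa_1]$, the interval $I_\kappa=[p_\kappa,\hat p_\kappa]$ is invariant under $R_\kappa$. The $\Phi_\kappa$-orbits of its points stay in $\{1/9\le|z|\le\beta_n\}$.

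*Step 2: kneading sequences.* Code a point of $I_\kappa$ by $0$, $C$ or $1$ according as it is less than, equal to or greater than $1/4$. Let $\mathbf k(\kappa)$ be the itinerary of the critical value under $R_\kappa$. Order sequences at their first difference by $0\prec C\prec1$, reversing the order if the common prefix has an odd number of $1$'s. Then $\mathbf k(\kappa_0)$ begins with $C$, and $\mathbf k(\kappa_1)=10^\infty$.

We use two classical theorems.

- **(U1)** In a $C^1$-continuous family of unimodal maps, every sequence that is maximal among its shifts and lies strictly between two kneading sequences of the family is itself a kneading sequence of the family [15], [9, Section III.1].
- **(U2)** Consider a $C^3$ unimodal map with negative Schwarzian derivative, nondegenerate critical point and repelling boundary fixed point. If it has a non-repelling cycle, that cycle attracts Lebesgue almost every point [9, Section II.5], [6].

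Let $\mathrm{fr}(P)$ be the proportion of $1$'s in a word $P$. Let $\mathrm{fr}_T(z)$ be the proportion of $1$'s among the first $T$ symbols of the itinerary of $z$. We need two observations.

(a) *Suppose that $\kappa^{(j)}\to\kappa$, and that the sequences $\mathbf k(\kappa^{(j)})$ take infinitely many values and converge to $\mathbf k$. Then $1/4$ is not periodic for $R_\kappa$, and $\mathbf k(\kappa)=\mathbf k$.*

Indeed, suppose $1/4$ has period $q$. For nearby parameters, the $q$-th iterate maps a fixed neighborhood of $1/4$ into itself, with derivative at most $\frac14$ in modulus. All returns of the critical point then lie on the same side as the first return. So the kneading sequence takes at most three values near $\kappa$, a contradiction. When $1/4$ is not periodic, each symbol of the kneading sequence is locally constant at $\kappa$. This proves (a).

(b) *If $\mathbf k(\kappa)=P^\infty$, where $P$ is a word in $0,1$ with an even number of $1$'s, then $\mathrm{fr}_T(z)\to\mathrm{fr}(P)$ for almost every $z\in I_\kappa$.*

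The points with itinerary $P^\infty$ form an interval. The iterate $R_\kappa^{|P|}$ maps it into itself and is strictly increasing on it. The critical value lies in this interval. It is not periodic, since its only preimage $1/4$ is not periodic. So its orbit converges to a cycle without landing on it, and this cycle is non-repelling. The cycle avoids $1/4$, so its itinerary is $P^\infty$. Now (U2) proves (b).

Call a word $P$ in $0,1$ *good* if it begins with $100$, has an even number of $1$'s, and $S1\prec P$ for every nonempty proper suffix $S$. The last condition means that $S1$ differs from the prefix of $P$ of the same length and is smaller. For example, $100111$ is good. If $P$ is good, then $P^\infty$ is maximal among its shifts. By (U1) it occurs in our family.

Let $P$ be good and $m\ge1$. Let $F$ be one of the words $1^{2l}$ or $11(01)^{2l}11$, with $l\ge1$. Then $P^mF$ is good, as the following three cases show.

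- A suffix starting strictly inside a copy of $P$ is smaller, because $P$ is good and the next block begins with $1$.
- A suffix $P^jF$ with $0\le j<m$ is smaller, because $P^j$ has an even number of $1$'s and $11\prec10$.
- A proper suffix of $F$, followed by $1$, begins with $0$, $11$ or $101$. Each of these is smaller than $100$.

*Step 3: choice of the parameter.* Fix a good word $P$ and an integer $k\ge1$. We claim that for some $m$, every $\kappa$ for which $\mathbf k(\kappa)$ begins with $P^m$ but differs from $P^\infty$ satisfies
$$\mathrm{Leb}\{z\in I_\kappa:\ |\mathrm{fr}_T(z)-\mathrm{fr}(P)|\ge0.1\ \text{for all }T\ge k\}<2^{-k}. \tag{6}$$

Otherwise, choose a counterexample for each $m$ and pass to a convergent subsequence of parameters. By (a), the limit parameter has kneading sequence $P^\infty$. By (b), at that parameter there is a single $T\ge k$ such that $|\mathrm{fr}_T-\mathrm{fr}(P)|<0.1$ outside a set of measure less than $2^{-k}$. For all but finitely many $z$, the first $T$ symbols of the itinerary of $z$ persist under small changes of the parameter. So (6) holds for all nearby parameters, a contradiction.

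Now start from $P_1=100111$. Given $P_k$, take $m_k$ from the claim and put $P_{k+1}=P_k^{m_k}F_k$. Here $F_k$ is one of the words $F$ above, chosen so that $\mathrm{fr}(P_{k+1})>0.9$ for even $k$ and $\mathrm{fr}(P_{k+1})<0.6$ for odd $k$.

The sequences $P_k^\infty$ are pairwise distinct, and they converge. Let $\kappa$ be an accumulation point of parameters realizing them. By (a), $1/4$ is not periodic for $R_\kappa$, and $\mathbf k(\kappa)$ begins with every $P_k$. In particular it begins with $P_k^{m_k}11$, so (6) holds for every pair $(P_k,k)$. By the Borel-Cantelli lemma, almost every $z\in I_\kappa$ satisfies
$$\limsup_{T\to\infty}\mathrm{fr}_T(z)\ge0.8,\qquad \liminf_{T\to\infty}\mathrm{fr}_T(z)\le0.7.$$

The $\Phi_\kappa$-orbit of $z$ visits $(0,1)$ exactly at the multiples of $n+2$. So its frequency of visits to $(1/4,1/2)$ has no limit.

Suppose its empirical measures converged. The limit would be invariant, so it would give no mass to the nonperiodic point $1/4$. It would give no mass to $1/2$ either, since the orbit stays away from that point. The frequency of visits would then converge, a contradiction. Take $I=I_\kappa$ and $B=\beta_n$. ∎

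**Lemma S3.** *Let $h$ be a $C^\infty$ response with $h'<0$, equal to $e^{-t}$ near $+\infty$ and to $1-e^t$ near $-\infty$. Then $h$ is the response of a population with finite mean learning rate. This population has countably many learning rates, and for each of them the thresholds have a density.*

*Proof.* Put $g=-h'$ and $\|u\|=\sup_t e^{|t|}|u(t)|$. Then $\|g''\|<\infty$, and $g\ge\varepsilon_0e^{-|t|}$ for some $\varepsilon_0>0$. For all large $a$,
$$\|u*\ell_a\|\le1.1\,\|u\|,\qquad \|u*\ell_a-u\|\le Ca^{-2}\|u''\|,$$
with an absolute constant $C$. The first bound holds because $\int e^{|t|}\ell_a(t)\,dt\to1$. The second follows from Taylor's formula, since $\ell_a$ is even.

Let $a_k=1.9^ka_0$, and define
$$u_0=g,\qquad u_{k+1}=2u_k-u_k*\ell_{a_k}.$$
Then $\int u_k=1$ and $\|u_k''\|\le3.1^k\|g''\|$. Hence
$$\|u_{k+1}-u_k\|\le Ca_0^{-2}\,(3.1/3.61)^k\,\|g''\|.$$
For large $a_0$ this gives $\|u_k-g\|<\varepsilon_0$ for all $k$. So every $u_k$ is a probability density. Summing the identities
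$$2^{-k}u_k-2^{-k-1}u_{k+1}=2^{-k-1}\,u_k*\ell_{a_k}$$
yields $g=\sum_{k\ge0}2^{-k-1}u_k*\ell_{a_k}$.

Give mass $2^{-k-1}$ to a class of types with learning rate $a_k$ and threshold density $u_k$. The response of this population at $s$ is $\int_s^\infty g=h(s)$. Its mean learning rate is $\sum_k2^{-k-1}a_k=10a_0$. ∎

*Proof of Theorem 3.9.* Take $\kappa$, $B$ and $I$ from Lemma S2. Choose $\eta>0$ so small that
$$(A_2\eta)^2B\le1,\qquad c(0)<-\eta,\qquad \kappa\eta<c(1),$$
and put $\varepsilon=(A_1\eta)^2/9$. Define $h$ on $\{\varepsilon\le|t|\le1\}$ by
$$c(h(t))=-\eta\sqrt t\quad(t>0),\qquad c(h(t))=\kappa\eta\sqrt{-t}\quad(t<0).$$
Extend $h$ to a response satisfying the hypotheses of Lemma S3, and take the population given by that lemma.

Fix $A\in[A_1,A_2]$. In the $A$-family, the variable $t_n=As_n$ satisfies
$$t_{n+1}=t_n+A\,c(h(t_n)),\qquad \zeta_n=\sigma\big(a(\theta-t_n)\big),$$
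where $a$ and $\theta$ are the rates and thresholds at $A=1$.

Put $z_n=t_n/(A\eta)^2$. Whenever $1/9\le|z_n|\le B$, we have $\varepsilon\le|t_n|\le1$, and therefore $z_{n+1}=\Phi_\kappa(z_n)$. By Lemma S2, for almost every $s_0$ in the interval $A\eta^2I$, the empirical measures of $(t_n)$ have two distinct limit points $\rho$ and $\rho'$.

For each rate $a_k$, consider the real analytic function
$$\theta\mapsto\int\sigma\big(a_k(\theta-t)\big)\,d(\rho-\rho')(t).$$
Its derivative is $\ell_{a_k}*(\rho-\rho')$. This is not identically zero, because the Fourier transform of the logistic density has no zeros. So the function has at most countably many zeros.

For every other threshold $\theta$, the averages of $\zeta_n$ for the type $(a_k,\theta)$ have two distinct limit points. Since the thresholds have densities, this covers $\mu$-almost every type. ∎

## S5. Three strategies

*Proof of Proposition 3.10.* Let $\Pi(y^1,y^2,y^3)=(y^3,y^1,y^2)$, and let $H(z)$ be the total flow at accumulated cost $z$. The dynamics is $z\mapsto z+H(z)$, modulo multiples of $(1,1,1)$.

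Call a finite population *cyclic* if it is invariant under $(a,\theta)\mapsto(a,\Pi\theta)$. For such a population, $H(\Pi z)=\Pi H(z)$. So if $H(z)=x$ and $z+x\equiv\Pi z$, the flow runs through the cycle $x,\Pi x,\Pi^2x$. The relation $z+x\equiv\Pi z$ holds for both of the pairs
$$x=\tfrac1{12}(7,3,2),\quad z=\tfrac1{12}(0,1,3);\qquad \tilde x=\tfrac1{12}(7,2,3),\quad\tilde z=\tfrac1{12}(0,2,3).$$

At a given point, the values of $H$ attained by cyclic populations form a convex set. To find points in its closure, take equal shares of the thresholds $\theta,\Pi\theta,\Pi^2\theta$ and let $a\to\infty$. Each type then picks the strategy maximizing its threshold minus the accumulated cost.

At $z$, the choices $12\theta=(10,0,0)$, $(0,0,0)$ and $(0,0,-10)$ give the limiting flows
$$\tfrac13(1,1,1),\qquad(1,0,0),\qquad\tfrac13(2,1,0).$$
Their combination with weights $\frac12,\frac14,\frac14$ is $x$.

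At $\tilde z$, the choices $12\theta=(10,0,0)$, $(0,0,-10)$ and $(-\frac32,0,-10)$ give
$$\tfrac13(1,1,1),\qquad\tfrac13(2,1,0),\qquad\tfrac13(2,0,1).$$
Their combination with weights $\frac14,\frac14,\frac12$ is $\tilde x$.

In each case the target is interior to a nondegenerate triangle whose vertices lie in the closure of the convex set. So the target is attained exactly.

In units of $\frac1{12}$, the first population has the cycle
$$(7,3,2)\to(2,7,3)\to(3,2,7).$$
After exchanging strategies $2$ and $3$, the second population has the cycle
$$(7,3,2)\to(3,2,7)\to(2,7,3).$$
These are the same three flows in opposite orders. ∎
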